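\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\cC}{\mathcal C}
\newcommand{\ee}{\mathbf e}
\newcommand{\Top}{\mathsf T}
\DeclareMathOperator{\Tr}{Tr}

\title{Rare-event Analysis for the Largest Eigenvalue of\\
non-Gaussian Sample Covariance Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the upper tail of the largest eigenvalue of a sample covariance matrix with
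i.i.d.\ bounded entries, when the dimension is proportional to the sample size. Beyond
the edge of the spectrum this tail is exponentially small, and its decay rate depends on
the entry distribution. We construct an unbiased importance sampling estimator that
computes it with vanishing relative error in polynomial time. The same algorithm samples
the matrix, given the rare event, with vanishing error in total variation. These results
hold for every finitely supported distribution, for a large class of continuous ones, and
for every threshold beyond the edge, including the range where the Gaussian answer is
wrong by an exponential factor. They rest on a condensation theorem: given the rare
event, the leading singular vectors have a bounded number of coordinates of order one,
and all their other coordinates are $O(\log n/\sqrt n)$.
\end{abstract}

\section{Introduction}

Tests based on the largest eigenvalue of a sample covariance matrix are common in
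genetics and signal detection \citep{J01,PPR06}. When many such tests are run together,
their $p$-values are needed far into the tail. The data are often not Gaussian. A
genotype, for instance, takes three values and is skewed. This does not matter at
ordinary significance levels, because the Tracy--Widom limit is universal. In the far
tail it does matter, and the Gaussian $p$-value can be too small by a factor that is
exponential in the sample size.

This paper shows that the correct tail probability can still be computed in polynomial
time, and it describes the data matrices that make the largest eigenvalue unusually large.

\subsection{Problem setting and related studies}

Let $X=(x_{ij})_{n\times p}$ have i.i.d.\ entries with law $\mu$, of mean $0$ and
variance $1$. We make the following assumption.
\begin{itemize}
\item[(A)] The support of $\mu$ lies in $[-B,B]$ for some $B<\infty$. There are $c,C>0$
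such that, for $0<\epsilon<1$, $\mu$ gives mass at least $c\epsilon^{C}$ to the
$\epsilon$-neighborhood of the smallest point of its support, and likewise of the
largest.
\end{itemize}
All finitely supported laws satisfy (A), as do the standardized uniform and beta laws.
Let $\lambda_{(1)}$ be the largest eigenvalue of $X^\top X$. We consider
\begin{equation}\label{regime}
\cE=\{\lambda_{(1)}>px\},\qquad p/n\to\gamma\in[1,\infty),\qquad
x>(1+\gamma^{-1/2})^2 \text{ fixed}.
\end{equation}
The case $\gamma<1$ follows by transposition. We write $P^*=P(\cdot\mid\cE)$ and
$\Lambda(t)=\log\int e^{ty}\mu(dy)$.

Provably efficient simulation of $P(\cE)$ began with \citet{JLX17}, who treated the
$\beta$-Laguerre ensemble. Their estimator is strongly efficient when $n^{5/3}/p$ is
bounded, and asymptotically efficient in the regime \eqref{regime}. For non-Gaussian
entries they compared the Gaussian answer with simulations, and they did not expect it to
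be widely universal. \citet{HX18} and \citet{MW24} extended the method to the ratio of
$\lambda_{(1)}$ to the trace and to Jacobi ensembles. All of these algorithms use an
explicit joint density of the eigenvalues. Markov chain methods do not need such a
density \citep{SIH10,M21}, but we know of no polynomial bound on their running time.

On the theoretical side, \citet{EX23} obtained precise estimates for polynomially small
tails. \citet{GH20} proved that $P(\cE)$ has the Gaussian exponential rate when
$\Lambda(t)\le t^2/2$ for all $t$; see also \citet{HM23}. For Wigner matrices that
violate this condition, \citet{AGH21} and \citet{CDG23} found a second phase, in which
the rate depends on $\mu$ and the eigenvector localizes. With bounded entries, its
localized part has about $\sqrt n$ coordinates of size $n^{-1/4}$. These large deviation
principles determine a probability up to a factor $e^{o(n)}$, which is not enough either
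to evaluate it or to bound the cost of an algorithm by a polynomial.

\subsection{Our contributions}

We give one algorithm that works under (A) and \eqref{regime}, with no further condition
on $\mu$ or $x$. For every $D$, it computes $P(\cE)$ with relative error $n^{-D}$ and
samples $P^*$ with total variation error $n^{-D}$, in time polynomial in $n$
(Theorem~\ref{thm2}). It solves no variational problem, and it does not need to know the
phase to which $x$ belongs. To our knowledge, it is the first polynomial-time method for
these exponentially small tail probabilities outside the invariant ensembles.

The algorithm is possible because of a structural result (Theorem~\ref{thm1}). Given
$\cE$, the leading singular vectors have no coordinates of intermediate size. In
particular the $n^{-1/4}$ localization of Wigner matrices does not occur for sample
covariance matrices. All localization takes place on a bounded number of rows and
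columns, and a proposal distribution can guess these with polynomial probability.

Several ideas come from earlier work. Tilting by a random rank-one matrix is due to
\citet{GH20}, and \citet{CDG23} locate the right tilt by the intermediate value theorem.
Viewing a rare event as the passage over a free energy barrier is classical in physics
\citep{L67}. The new steps are an inequality that makes this picture accurate up to a
polynomial factor (Lemma~\ref{cut}), a deformation argument that excludes intermediate
scales (Proposition~\ref{gap}), and a comparison with product measures through
hypercontractivity (Proposition~\ref{compare}).

Section~\ref{main} states the results and Section~\ref{example} treats skewed data.
Section~\ref{proofs} proves the theorems, and Appendix~\ref{aux} contains the auxiliary
lemmas. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.
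The positive constants $c,C$ may depend on $\mu,\gamma,x$ and may change from line to
line. All estimates are for large $n$. A quantity is \emph{negligible} if it is
$O(n^{-D})$ for every $D$.

\section{Main results}\label{main}

\subsection{Efficiency criteria in rare-event simulation}

Let $L\ge0$ be an unbiased estimator of $P(\cE)$, and let $Z$ be the average of $N$
independent copies. Asymptotic efficiency, meaning $E[L^2]=P(\cE)^{2-o(1)}$, only
guarantees that some $N=e^{o(n)}$ is enough. To obtain a polynomial $N$ we use a
criterion of the kind studied by \citet{CD18}. We call $L$ \emph{polynomially bounded} if
for every $D$ there is $C$ such that
\begin{equation}\label{poly}
E\big[L;\ L>n^{C}P(\cE)\big]\le n^{-D}P(\cE).
\end{equation}
The truncated variable $L1\{L\le n^CP(\cE)\}$ has variance at most $n^CP(\cE)^2$. Hence
\eqref{poly} implies
\begin{equation}\label{L1}
E\,\big|Z/P(\cE)-1\big|\le (n^{C}/N)^{1/2}+2n^{-D}.
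\end{equation}

\subsection{The conditional behavior given $\lambda_{(1)}>px$}

Let $u\in\R^n$ and $v\in\R^p$ be unit singular vectors with $u^\top Xv=\|X\|$, chosen
measurably.

\begin{theorem}\label{thm1}
Assume {\rm(A)} and \eqref{regime}.

{\rm(i)} There is $M<\infty$ such that, outside an event of negligible
$P^*$-probability, every coordinate of $u$ and $v$ has modulus either at most
$M\log n/\sqrt n$ or at least $1/M$. In particular, each vector has at most $M^2$
coordinates of the second kind.

{\rm(ii)} For every $D$ there is $C$ such that $P^*(\lambda_{(1)}>px+C\log n)\le n^{-D}$.
\end{theorem}

\subsection{Efficient simulation method}

Put $d=n+p$, $s=\sqrt{px/n}$ and $s'=(s+1+\sqrt{p/n})/2$. Define
\[
H=\frac1{\sqrt n}\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad
\ee=\frac{1}{\sqrt2}\binom uv,\qquad A=s-\min(H,s'),
\]
where the minimum is applied to the eigenvalues. Then $\cE=\{\|H\|>s\}$, $\ee$ is a top
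eigenvector of $H$, and $A\succeq s-s'\ge c$. Let $g_\xi(\cdot\mid X)$ be the density of
$N(\xi\sqrt n\,\ee,A^{-1})$.

For $w=(a,b)\in\R^n\times\R^p$ put $t_{ij}=t_{ij}(w)=a_ib_j/\sqrt n$. Let $Q_w$ be the
product measure given by
\[
\frac{dQ_w}{dP}(X)=\exp\sum_{i,j}\big\{t_{ij}x_{ij}-\Lambda(t_{ij})\big\}.
\]
The vector $w$ is drawn from a density $q_\theta$ with a random parameter
$\theta=(I,J,\nu_1,\nu_2)$. Each row index is put in $I$, and each column index in $J$,
independently with probability $1/n$. The variables $\nu_1,\nu_2$ are independent
standard exponentials. Under $q_\theta$, the coordinates $a_i$, $i\in I$, and $b_j$,
$j\in J$, are i.i.d.\ $N(0,n)$. Given these, the other coordinates of $a$ and of $b$ are
independent, with respective densities
\begin{equation}\label{q12}
q_1(t)\propto\exp\Big\{\sum_{j\in J}\Lambda\Big(\frac{tb_j}{\sqrt n}\Big)-\frac{\nu_1t^2}2\Big\},
\qquad
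q_2(t)\propto\exp\Big\{\sum_{i\in I}\Lambda\Big(\frac{a_it}{\sqrt n}\Big)-\frac{\nu_2t^2}2\Big\}.
\end{equation}

\begin{algorithm}\label{alg}
Fix an integer $m\ge1$. Draw independent parameters $\theta_1,\dots,\theta_m$ and
independent standard exponentials $\xi_1,\dots,\xi_m$.
\begin{itemize}
\item[Step 1.] Draw $w_1$ from $q_{\theta_1}$, and then $X$ from $Q_{w_1}$. If
$\lambda_{(1)}\le px$, return $X$ and $L=0$.
\item[Step 2.] Given $X$, draw $w_k$ from $g_{\xi_k}(\cdot\mid X)$, independently for
$k=2,\dots,m$.
\item[Step 3.] Return $X$ and
\[
L=\frac{m}{Y_1+\dots+Y_m},\qquad\text{where}\quad
Y_k=\frac{q_{\theta_k}(w_k)}{g_{\xi_k}(w_k\mid X)}\,\frac{dQ_{w_k}}{dP}(X).
\]
\end{itemize}
\end{algorithm}

The likelihood ratio of the matrix generated in Step 1 is a $d$-dimensional integral.
Steps 2 and 3 estimate its reciprocal without bias, by a device familiar from
pseudo-marginal methods \citep{AR09}.

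\begin{theorem}\label{thm2}
Assume {\rm(A)} and \eqref{regime}.

{\rm(i)} $E[L]=P(\cE)$ for every $m$.

{\rm(ii)} There is $C_0$ such that $L$ is polynomially bounded whenever $m\ge n^{C_0}$.

{\rm(iii)} Let $m\ge n^{C_0}$, let $(X^{(j)},L^{(j)})$, $j\le N$, be independent outputs,
and let $Z$ be the average of the $L^{(j)}$. Choose $\widehat X$ among the $X^{(j)}$ with
probabilities proportional to the $L^{(j)}$, or arbitrarily if $Z=0$. For every $D$ there
is $C$ such that, for $N\ge n^C$,
\[
E\,\big|Z/P(\cE)-1\big|\le n^{-D},\qquad
\sup_{\cB}\big|\Pr(\widehat X\in\cB)-P^*(\cB)\big|\le n^{-D}.
\]
\end{theorem}

\begin{remark}
We count exact real arithmetic. One run uses one singular value decomposition, $O(mn^2)$
further operations, evaluations of $\Lambda$ and one-dimensional draws, and $O(m)$
one-dimensional integrals to normalize \eqref{q12}. If $\mu$ has $k$ atoms, the integrals
are explicit: $q_1$ is a mixture of at most $k^{|J|}$ Gaussian densities, and
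$E[k^{|J|}]=O(1)$. The same holds for $q_2$.
\end{remark}

\begin{remark}
We do not bound the second moment of $L$ itself. A second-moment guarantee is obtained,
at the price of a small bias, from the median of $Cn$ independent copies of $Z\wedge1$.
Since $P(\cE)\ge e^{-Cn}$ by Lemma~\ref{conc}, this median has relative mean squared
error $O(n^{-2D})$.
\end{remark}

\begin{remark}
The exponents $C_0$ and $C$ depend on $(\mu,\gamma,x)$. They come from a compactness
argument and are not explicit, so Theorem~\ref{thm2} is a statement about complexity and
does not recommend values of $m$ and $N$. Unbounded entries, the regime $p/n\to\infty$,
and thresholds that approach the edge are not covered.
\end{remark}

\section{An example: skewed data}\label{example}

A standardized genotype, that is, a standardized $\mathrm{Binomial}(2,f)$ variable, has a
nonzero third moment when $f\neq1/2$. Any law with a nonzero third moment satisfies the
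hypothesis of the next proposition. For such data the large coordinates allowed by
Theorem~\ref{thm1} do appear, and the Gaussian $p$-value fails.

\begin{proposition}\label{skew}
Assume {\rm(A)} and \eqref{regime}, and suppose that $\Lambda(t_0)>t_0^2/2$ for some
$t_0$. If $x$ is large enough, then $P(\cE)$ is at least $e^{cn}$ times the corresponding
Gaussian probability, and $P^*(\|u\|_\infty\vee\|v\|_\infty\ge1/M)\to1$.
\end{proposition}

\begin{proof}
Put $y=\Lambda'(t_0)$ and $\iota=\{t_0y-\Lambda(t_0)\}/y^2$. Then
$\iota<(t_0y-t_0^2/2)/y^2\le1/2$. Let $k=\lfloor s\sqrt n/|y|\rfloor+1$. The event $\cE$
occurs if the average of a fixed $k\times k$ submatrix has modulus at least $|y|$. So
Cram\'er's theorem gives $P(\cE)\ge\exp\{-\iota s^2n-o(n)\}$. For Gaussian entries the
probability is at most $\exp\{-(s-1-\sqrt{p/n})^2n/2\}$. This proves the first claim.

Choose $\epsilon>0$ with $(1-2\epsilon)^2/2>\iota$. The pairs of unit vectors whose
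coordinates are all at most $M\log n/\sqrt n$ in modulus contain an $\epsilon$-net of
size $(C/\epsilon)^d$. If $\cE$ occurs with $(u,v)$ of this form, then
$u'^\top Xv'\ge(1-2\epsilon)s\sqrt n$ for some $(u',v')$ in the net. Chernoff's bound
involves $\Lambda$ only at arguments $o(1)$, and it gives probability at most
$\exp\{-(1-2\epsilon)^2s^2n/2+o(n)\}$ for each pair. For large $x$ the union bound is
$o(P(\cE))$. Now apply Theorem~\ref{thm1}(i).
\end{proof}

\section{Proof of Theorems}\label{proofs}

\paragraph{Outline of Proofs.}
Let $F(X)=\frac12\log\det A$ and $\bar F(w)=E^{Q_w}[F]$, and define
\[
\Phi(w)=\sum_{i,j}\Lambda(t_{ij})-\frac s2|w|^2,\qquad
\omega(w)=\frac{e^{\Phi(w)+\bar F(w)}}{(2\pi)^{d/2}P(\cE)} .
\]
We also write $\omega$ for the measure with this density. The basic identity is
\begin{equation}\label{id}
e^{\Phi(w)}\,\frac{dQ_w}{dP}(X)=\exp\Big\{-\frac12w^\top(s-H)w\Big\}.
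\end{equation}
The analysis takes place on the \emph{transition set} $\cS$, which consists of the tilts
under which $\cE$ is neither rare nor almost certain. To each typical $X\in\cE$ we attach
a random line that must cross $\cS$, and we bound the density of the line by $\omega$. In
the other direction, a pivotal entry argument gives $\omega(\cS)\le n^C$. Thus any family
of paths that crosses $\cS$ must, somewhere, have density at least $n^{-C}\omega$. If the
singular vectors had mass at an intermediate scale, we could deform the lines into paths
that violate this constraint. This proves Theorem~\ref{thm1}. We then show that
$\omega\le n^Cq_\theta$ on most of $\cS$ for suitable $\theta$, which gives
Theorem~\ref{thm2}.

Throughout, $s_\infty=\sqrt{\gamma x}$ and $s_*=1+\sqrt\gamma$, so that
$s\to s_\infty>s_*$. All derivatives of $\Lambda$ are bounded, $\Lambda''>0$, and
$0\le\Lambda(t)\le\min(B|t|,B^2t^2/2)$. The functions $\psi(t)=\Lambda(t)/t^2$ and
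$\varphi(t)=\Lambda'(t)/t$ are continuous and nonnegative. They vanish at $\pm\infty$,
and $\psi(0)=1/2$, $\varphi(0)=1$. By (A), for $\mu$-almost every $y$,
\begin{equation}\label{tiltbound}
e^{ty-\Lambda(t)}\le C(1+|t|)^C.
\end{equation}

\subsection{The transition set}

Let $\PP$ be the law of $(X,G,\xi,\theta)$, where $X\sim P^*$, $G\sim N(0,A^{-1})$ given
$X$, and $\xi,\theta$ are independent of these and distributed as in
Algorithm~\ref{alg}. Put
\[
W_\zeta=G+\zeta\sqrt n\,\ee,\qquad W=W_\xi .
\]
Call $(X,G)$ \emph{regular} if the following hold, where $G=(G_a,G_b)\in\R^n\times\R^p$.
\begin{itemize}
\item[(R1)] Each of the two blocks of $\sqrt n\,\ee$ has at least $\delta n$ coordinates
with modulus in $[\delta,1/\delta]$.
\item[(R2)] $\|G\|_\infty\le\log n$, $|\langle G,\ee\rangle|\le\log n$,
$\|G\|_4^4\le Cn$, $|G_a|^2\le n$ and $|G_b|^2\le\sqrt\gamma\,n$.
\end{itemize}
By Lemma~\ref{regular}, we can fix $\delta$ and $C$ so that regularity fails with
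negligible probability. Take $\xi_0$ and a large $\Xi$ from Lemma~\ref{ends}. For regular
$(X,G)$ we have $|W_\zeta|^2\le2\Xi^2n$ for $\zeta\in[0,\Xi]$. Also, each block of
$W_\Xi$ has at least $3\delta n/4$ coordinates with modulus in
$[\delta\Xi/2,2\Xi/\delta]$. Lemma~\ref{ends} therefore gives $Q_{W_\zeta}(\cE)<1/4$ for
$\zeta\le\xi_0$, and $Q_{W_\Xi}(\cE)>3/4$. Set $R=4\Xi^2$ and
\[
\Ball=\{w:|w|^2\le Rn\},\qquad \cS=\{w\in\Ball:1/4\le Q_w(\cE)\le3/4\}.
\]
Since $|\partial Q_w(\cE)/\partial t_{ij}|\le2B$, the map $w\mapsto Q_w(\cE)$ is
$n^C$-Lipschitz on $\Ball$. This gives the \emph{crossing property}: a path in $\Ball$
with a polynomial Lipschitz constant, which runs from $\{Q_w(\cE)<1/4\}$ to
$\{Q_w(\cE)>3/4\}$, spends time at least $n^{-C}$ in $\cS$. In particular,
\begin{equation}\label{cross}
\PP(\xi_0\le\xi\le\Xi,\ W\in\cS\mid X,G)\ge n^{-C}\qquad\text{for regular }(X,G).
\end{equation}

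For a set $\cB$ of pairs $(X,w)$, we write $Q_w(\cB)$ for the probability of its section
at $w$.

\begin{lemma}\label{dom}
For every $\zeta\ge0$ and $X\in\cE$,
\begin{equation}\label{dom1}
\frac{g_\zeta(w\mid X)}{P(\cE)}\le
e^{F(X)-\bar F(w)}\,e^{-(\|H\|-s)\langle w,\ee\rangle^2/2}\,\frac{dQ_w}{dP}(X)\,\omega(w).
\end{equation}
Consequently, the measure $\PP\big((X,W_\zeta)\in\cB,\ W_\zeta\in dw\big)$ has density at
most $C\,Q_w(\cB)^{1/2}\omega(w)$.
\end{lemma}

\begin{proof}
Let $w_\perp$ be the component of $w$ orthogonal to $\ee$. The vector $\ee$ is an
eigenvector of $A$, and $A\succeq s-H$. So the quadratic form in the exponent of
$g_\zeta$ is at least
\[
w_\perp^\top(s-H)w_\perp=w^\top(s-H)w+(\|H\|-s)\langle w,\ee\rangle^2.
\]
With \eqref{id} this gives \eqref{dom1}. The last claim follows from the Cauchy--Schwarz
inequality and Lemma~\ref{conc}(a).
\end{proof}

Put $\tilde s=s+1/n$. For $X\notin\cE$, let $\Gamma_X$ be the law
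$N(0,(\tilde s-H)^{-1})$.

\begin{lemma}\label{cut}
There is $C$ such that, for every $\cT\subset\cS$ and every set $\cB$ of pairs,
\[
\omega(\cT)\le n^C\Big[\int_{\cT}Q_w(\cB^c)\,\omega(dw)
+\sup_{X\notin\cE}\Gamma_X\{w\in\cT:(X,w)\in\cB\}\Big].
\]
In particular, $\omega(\cS)\le n^C$.
\end{lemma}

\begin{proof}
Let $X^{ij,y}$ denote $X$ with the entry $x_{ij}$ replaced by $y$, and put
\[
\pi(X)=1\{X\notin\cE\}\,\max_{i,j}\,\mu\{y:X^{ij,y}\in\cE\}.
\]
Bounding the maximum by the sum gives $E[\pi]\le np\,P(\cE)$.

Fix $w\in\cS$. Take two independent samples from $Q_w$, and turn the first into the
second one entry at a time. Every intermediate matrix has law $Q_w$. With probability at
least $3/16$, the first sample is outside $\cE$ and the second is inside. So one of the
steps enters $\cE$ with probability at least $3/(16np)$. Since $|t_{ij}|\le R\sqrt n$,
\eqref{tiltbound} gives $E^{Q_w}[\pi]\ge 2n^{-C_1}$ for some $C_1$.

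Let $\mathcal G_w$ be the event that $F\ge\bar F(w)-\log n$ and that $H$ has at most
$k_0$ eigenvalues above $s'$. By Lemma~\ref{conc}, its complement has negligible
$Q_w$-probability. Hence
\begin{equation}\label{piv}
n^{-C_1}\le Q_w(\cB^c)+E^{Q_w}\big[\pi\,1_{\mathcal G_w}1_{\cB}\big].
\end{equation}
For $X\in\mathcal G_w\setminus\cE$ we have $\det A\le(Cn)^{k_0}\det(\tilde s-H)$. Since
$w\in\Ball$, \eqref{id} then yields
\[
\omega(w)\,\frac{dQ_w}{dP}(X)\le\frac{n^C}{P(\cE)}\,\frac{\Gamma_X(dw)}{dw}.
\]
Integrate \eqref{piv} against $\omega$ on $\cT$, and use $E[\pi]\le np\,P(\cE)$.
\end{proof}

For $w=(a,b)$ define
\[
V_b(t)=\sum_j\Lambda(tb_j/\sqrt n)-\tilde s\,t^2/2 ,
\]
and define $V_a$ in the same way.

\begin{lemma}\label{stat}
Fix a compactly supported $f\in C^1(\R)$. Outside a subset of $\cS$ of negligible
$\omega$-measure,
\[
\max_i|V_b'(a_i)|\le2\log n,\qquad \sum_iV_b'(a_i)^4\le Cn,\qquad
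\Big|\sum_i(fV_b'+f')(a_i)\Big|\le2n^{2/3}.
\]
The same holds with $a$ and $b$ exchanged. The constant $C$ does not depend on $f$.
\end{lemma}

\begin{proof}
Put $y=Xb/\sqrt n$ and $\eta=y-\tilde s a$. Under $Q_w$, the $\eta_i$ are independent and
uniformly sub-Gaussian about their means $V_b'(a_i)$. Under $\Gamma_X$, given $b$, the
$a_i$ are independent $N(y_i/\tilde s,1/\tilde s)$. So the $\eta_i$ are then i.i.d.\
$N(0,\tilde s)$, and $f(a_i)\eta_i+f'(a_i)$ is centered by Gaussian integration by parts.

Let $\cT$ be the subset of $\cS$ where one of the three bounds fails. Let $\cB$ be,
respectively,
\[
\{\|\eta\|_\infty>\log n\},\qquad\{\|\eta\|_4>C'n^{1/4}\},\qquad
\Big\{\Big|\sum_i\big(f(a_i)\eta_i+f'(a_i)\big)\Big|>n^{2/3}\Big\}.
\]
Choose $C'$ large, and then $C$ larger. Then $\Gamma_X(\cB)$ is negligible uniformly in
$X$, and $Q_w(\cB^c)$ is negligible uniformly in $w\in\cT$. This follows from
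sub-Gaussian tail bounds and, for the $\ell^4$ norm, from Gaussian concentration and
Talagrand's inequality. Now apply Lemma~\ref{cut}.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

Call a coordinate of $w$ \emph{small} if its modulus is at most $M\log n$, and
\emph{large} if its modulus is at least $\sqrt n/M$. Let $\cW_M$ be the set of
$w\in\Ball$ such that every coordinate is small or large, and such that in each of the
two blocks the squares of the small coordinates sum to at most $(s-1/M)n$.

\begin{proposition}\label{gap}
For some $M$, the probability $\PP(\xi\le\Xi,\ W\in\cS\setminus\cW_M)$ is negligible.
\end{proposition}

\begin{proof}
Suppose not. By Lemmas~\ref{dom} and \ref{stat} and a diagonal argument, along a
subsequence there are $M_n\to\infty$, with $M_n\le\log n$, and events $\cA_n$, determined
by $(X,G,\xi)$, with
\begin{equation}\label{An}
\PP(\cA_n)\ge e^{-o(n)}
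\end{equation}
and the following properties. On $\cA_n$ the pair $(X,G)$ is regular,
$\xi_0\le\xi\le\Xi$, and $W=(a,b)\in\cS\setminus\cW_{M_n}$. Moreover, the bounds of
Lemma~\ref{stat} hold for the first $M_n$ members of a countable dense family of test
functions.

We shall repeatedly pass to subsequences and shrink $\cA_n$, always keeping \eqref{An}.
By the pigeonhole principle, we can in this way fix any variable that takes $e^{o(n)}$
values. We can also make any variable with values in a compact metric space converge
uniformly to a constant. All limits below are uniform on $\cA_n$.

\medskip\noindent{\it Step 1: limits.}
We may assume that $\xi\to\xi_*$, that $|a|^2/n$ and $|b|^2/n$ converge, and that the
empirical distributions of the coordinates of $a$ and $b$ converge weakly to probability
measures $\rho_a$ and $\rho_b$. We may also assume that the coordinates of $b/\sqrt n$,
ordered by decreasing modulus, converge to $\hat b_1,\hat b_2,\dots$, and similarly for
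$a$. Put $\beta=\lim|b|^2/n-\sum_j\hat b_j^2$. Then $V_b$ and $V_b'$ converge locally
uniformly to $V$ and $V'$, where
\[
V(t)=\sum_j\Lambda(t\hat b_j)-(s_\infty-\beta)t^2/2 .
\]
Lemma~\ref{stat} gives $\int(fV'+f')\,d\rho_a=0$ for all test functions $f$. Hence
$\rho_a$ has density proportional to $e^V$. Since $\Lambda\ge0$, integrability forces
\begin{equation}\label{stable}
\beta<s_\infty .
\end{equation}
By dominated convergence $\sum_j\Lambda(t\hat b_j)=o(t^2)$ as $|t|\to\infty$, so $\rho_a$
has Gaussian tails. The same conclusions hold with $a$ and $b$ exchanged.

Let $T_n\to\infty$. Call an index $i$ of $W$ \emph{bulk} if $|W_i|\le T_n$, \emph{head}
if $|W_i|\ge\sqrt n/T_n$, and \emph{middle} otherwise. If $T_n$ grows slowly enough, then
$\sum_{\rm bulk}W_i^4\le Cn$, and the ordered head coordinates of $a/\sqrt n$ and of
$b/\sqrt n$ converge in $\ell^2$ to $\hat a$ and $\hat b$. It follows that
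\begin{equation}\label{sep}
t_{ij}\to0\ \text{ on middle--bulk pairs},\qquad
|t_{ij}|\to\infty\ \text{ on middle--head pairs},
\end{equation}
except on a set of pairs that contributes $o(n)$ to $\sum t_{ij}^2$. We may assume that
$\sum_{\rm middle}a_i^2/n\to\alpha'$ and $\sum_{\rm middle}b_j^2/n\to\beta'$.

\medskip\noindent{\it Step 2: the middle mass is positive.}
Suppose that $\alpha'=\beta'=0$. If $M_n\log n<|t|<\sqrt n/M_n$, then
\[
\frac{V_b'(t)}t=\frac1n\sum_jb_j^2\,\varphi(tb_j/\sqrt n)-\tilde s\ \longrightarrow\
\beta-s_\infty<0,
\]
because the bulk contributes $\beta+o(1)$ and the head contributes $o(1)$. By the first
bound in Lemma~\ref{stat}, no $a_i$ lies in this range. The coordinates of $b$ with
modulus at most $M_n\log n$ have squared sum at most $(\beta+o(1))n$. Together with
\eqref{stable} and the symmetric statements, this gives $W\in\cW_{M_n}$, a contradiction.

Suppose therefore that $\alpha'>0$. There are $o(n)$ middle indices, so the second bound
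in Lemma~\ref{stat} gives $\sum_{\rm middle}a_iV_b'(a_i)=o(n)$. Expanding this sum with
\eqref{sep}, we find
\[
\sum_{i,j\ \rm middle}t_{ij}^2\{\varphi(t_{ij})-1\}=\alpha'(s_\infty-\beta)n+o(n).
\]
Now $\varphi(0)=1$, and $\varphi(t)\le1$ for $|t|\ge B$. Hence, for some $\eta>0$,
\begin{equation}\label{res}
\text{at least $\eta n$ middle--middle pairs satisfy }\eta\le|t_{ij}|\le B.
\end{equation}
In particular $\beta'>0$. If we start from $\beta'>0$, the symmetric argument gives
$\alpha'>0$. So both are positive, and \eqref{res} holds.

\medskip\noindent{\it Step 3: a sharper density bound.}
At most $Rn/T_n^2$ indices are not bulk. We may therefore fix the three index sets, and
fix the non-bulk part of $W$ up to an error $\sqrt n/T_n$. Let $z=(z_a,z_b)$ and $z^h$ be
the middle and head parts of $W$ at one point of $\cA_n$. These vectors are
deterministic. For $\zeta\in[0,\Xi]$ put $r=\zeta/\xi_*$, and let
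$\bar W_\zeta=(\bar a(\zeta),\bar b(\zeta))$ be the bulk part of $W_\zeta$. Since
$W_\zeta=G+(\zeta/\xi)(W-G)$, (R2) gives
\begin{equation}\label{decomp}
|W_\zeta-\bar W_\zeta-rz-rz^h|=o(\sqrt n),\qquad
\|\bar W_\zeta\|_4^4+\|\partial_\zeta\bar W_\zeta\|_4^4\le Cn .
\end{equation}

Let $S(X)=\sum t_{ij}(z)x_{ij}$ and
$\bar S(w)=E^{Q_w}[S]=\sum t_{ij}(z)\Lambda'(t_{ij}(w))$. The function $\bar S$ depends
only on the middle coordinates and is $C\sqrt n$-Lipschitz on $\Ball$. By Hoeffding's
inequality,
\[
Q_w\big(|S-\bar S(w)|>\epsilon n\big)\le2e^{-c\epsilon^2n}.
\]
By Lemma~\ref{dom} and the bound $\omega(\cS)\le n^C$, we may thus assume that
$S(X)=\bar S(z)+o(n)$ on $\cA_n$. Since $t_{ij}(rz)=r^2t_{ij}(z)$ and $\Lambda''>0$,
\eqref{res} gives $|\bar S(rz)-\bar S(z)|\ge c|r-1|n$. Hence
$|S(X)-\bar S(W_\zeta)|\ge c|r-1|n-o(n)$ on $\cA_n$. A second use of Hoeffding's
inequality and Lemma~\ref{dom} gives $c_1>0$ such that, uniformly in $\zeta\in[0,\Xi]$,
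\begin{equation}\label{slack}
\PP(\cA_n,\ W_\zeta\in dw)\le e^{-c_1(r-1)^2n+o(n)}\,\omega(w)\,dw .
\end{equation}

\medskip\noindent{\it Step 4: a deformed path.}
Put $\alpha_r=r^2|z_a|^2/n$ and $\beta_r=r^2|z_b|^2/n$, so that
$\sum t_{ij}(rz)^2=\alpha_r\beta_rn$. Fix $r_0\in(0,1/2]$ such that
$\sum\Lambda(t_{ij}(rz))\le c_1n/8$ for $r\le r_0$. There is $t_*\ne0$ such that
\begin{equation}\label{tstar}
\sum_{i,j}\Lambda(t_{ij}(rz))\le\psi(t_*)\,\alpha_r\beta_r\,n,\qquad r_0\le r\le\Xi/\xi_* .
\end{equation}
Indeed, if $\psi$ attains its maximum at a nonzero point, take that point. Otherwise
\eqref{res} bounds the left side by $(\psi(0)-c)\alpha_r\beta_rn$, and any small $t_*$
works. Let $\mu_3$ be the third moment of $\mu$. After shrinking $\cA_n$, fix a sign
$\varepsilon$ with $\varepsilon\mu_3\sum_j\bar b_j(\xi_*)^3\ge0$.

Let $K$ be a large integer, to be chosen last. From now on the constants $c,C$ do not
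depend on $K$. We shall move the middle mass of $a$ onto $K$ rows, and the middle mass of
$b$ onto about $n/K$ randomly chosen columns. Define
\[
\sigma_r=\varepsilon\sqrt{\alpha_rn/K},\qquad
\tau_r=t_*\sqrt n/\sigma_{r\vee r_0},\qquad
l_r=\beta_rn/\tau_r^2 .
\]
Then $cK\le\tau_r^2\le CK$ and $l_r\le Cn/K$, and $l_r\ge cn/K$ for $r\ge r_0$.

Fix a set $I_0$ of $K$ middle rows. There are enough of them, because $\alpha'>0$ and
each middle coordinate is $o(\sqrt n)$. Independently of everything else, let
$j_1,\dots,j_{p'}$ be a uniformly random ordering of the $p'=p-o(n)$ bulk columns, and
let $U_1,\dots,U_d$ be i.i.d.\ uniform on $[0,1]$. With $l=\lfloor l_r\rfloor$, define
$W'_\zeta$ as follows.
\begin{itemize}
\item On the non-bulk indices, it equals $rz^h+\sigma_r1_{I_0}+U$.
\item On the columns $j=j_1,\dots,j_l$, it equals $\tau_r+U_j/\sqrt K$.
\item On the column $j=j_{l+1}$, it is the convex combination of $\tau_r+U_j/\sqrt K$ and
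$\bar b_j(\zeta)$, with weight $l_r-l$ on the former.
\item On all other indices, it equals $\bar W_\zeta$.
\end{itemize}
The averages of $\max_\zeta\bar b_j(\zeta)^2$ over $j_1,\dots,j_k$ form a backward
martingale in $k$. By Doob's inequality, there is $\cA_n'\subset\cA_n$, with at least
half the probability of $\cA_n$, on which all these averages are at most $C$.

On $\cA'_n$, the path $\zeta\mapsto W'_\zeta$ is continuous, with a polynomial Lipschitz
constant. It stays in $\Ball$ for large $K$, because
$|W'_\zeta|^2\le|W_\zeta|^2+Cn/K+o(n)$. Its starting point is within $o(\sqrt n)$ of the
bulk part of $G$. Its end point differs from $W_\Xi$ in at most $Cn/K+o(n)$ coordinates.
So Lemma~\ref{ends} applies at both ends, and the crossing property gives
\begin{equation}\label{cross2}
n^{-C}\,\PP(\cA_n)\le\int_0^\Xi\PP(\cA_n',\ W'_\zeta\in\cS)\,d\zeta .
\end{equation}

\medskip\noindent{\it Step 5: the change in $\Phi$.}
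We claim that, on $\cA_n'$,
\begin{equation}\label{energy}
\Phi(W'_\zeta)\ge\Phi(W_\zeta)-n\Delta(r)-o(n),\qquad
\Delta(r)=\frac CK+\frac{C|r-1|}{\sqrt K}+\frac{c_1}8\,1\{r<r_0\}.
\end{equation}
The function $\Phi$ is $C\sqrt n$-Lipschitz on balls of radius $O(\sqrt n)$. So
perturbations of norm $o(\sqrt n)$ can be ignored. These include the error in
\eqref{decomp}, the noise on the non-bulk indices, and the coordinate $j_{l+1}$. Write
$\bar a,\bar b$ for $\bar a(\zeta),\bar b(\zeta)$. As in \eqref{sep},
\[
\Phi(W_\zeta)=\Phi(\bar W_\zeta+rz^h)+\frac{\alpha_r}2|\bar b|^2+\frac{\beta_r}2|\bar a|^2
+\sum_{i,j}\Lambda(t_{ij}(rz))-\frac s2(\alpha_r+\beta_r)n+o(n).
\]
We now build $W'_\zeta$ from $\bar W_\zeta+rz^h$ in three moves. We drop nonnegative
terms that involve the head.

First insert the $K$ rows. This costs $s\alpha_rn/2$. Since
$\Lambda(t)\ge t^2/2+\mu_3t^3/6-Ct^4$ for all $t$, it gains
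\[
K\sum_j\Lambda(\sigma_r\bar b_j/\sqrt n)\ge\frac{\alpha_r}2|\bar b|^2
+\frac{\varepsilon\mu_3\alpha_r^{3/2}}{6\sqrt K}\sum_j\bar b_j^3-\frac{Cn}K .
\]
By \eqref{decomp} and the choice of $\varepsilon$, the cubic term is at least
$-Cn|r-1|/\sqrt K$.

Next set the coordinates $j_1,\dots,j_l$ to zero. This loses at most
$C\sum_{k\le l}\bar b_{j_k}^2\le Cn/K$.

Finally give these coordinates their new values. Each new value is $\tau_r(1+O(1/K))$, so
their squares sum to $\beta_rn+O(n/K)$. The cost is $s\beta_rn/2+O(n/K)$. Since
$\|\bar a\|_\infty\le Cn^{1/4}$, their interaction with the bulk rows is
$\beta_r|\bar a|^2/2+O(n/K)+o(n)$. Their interaction with $I_0$ is nonnegative, and for
$r\ge r_0$ it equals
\[
Kl\{\Lambda(t_*)+O(1/K)\}=\psi(t_*)\,\alpha_r\beta_rn+O(n/K).
\]
Adding up, and using \eqref{tstar} and the choice of $r_0$, we obtain \eqref{energy}.

\medskip\noindent{\it Step 6: the density of the deformed path.}
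Fix $\zeta$, and condition on $J'=\{j_1,\dots,j_l\}$ and on $j_{l+1}$. On $\cA_n'$, the
joint density of $W_\zeta$ and the noise is bounded by \eqref{slack}. Change variables to
$W'_\zeta$ and the discarded coordinates, and integrate out the latter. At $j_{l+1}$ we
discard whichever of the two variables has the smaller weight. The Jacobian contributes
at most $2K^{(l+1)/2}$. The old coordinates on $J'$ lie in a ball of radius $\sqrt{Cl}$
in $\R^l$, which has volume at most $C^l$. The other discarded variables are $o(n)$ in
number and lie in a ball of radius $C\sqrt n$, which has volume $e^{o(n)}$. By
\eqref{energy} and Lemma~\ref{conc}(c),
$\omega(W_\zeta)\le e^{n\Delta(r)+o(n)}\omega(W'_\zeta)$.

Now average over $J'$ and $j_{l+1}$. Each set $J'$ has probability
$\binom{p'}l^{-1}\le(cK)^{-l}$. A point $w'\in\Ball$ has at most $Cn/K$ coordinates of
modulus above $|\tau_r|/2$, so at most $2^{Cn/K}$ sets $J'$ can produce it. Hence the
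density of $W'_\zeta$ on $\cA'_n$ is at most
\[
\omega(w')\exp\Big\{n\Delta(r)-c_1(r-1)^2n+\frac{Cn}K-\frac l2\log K+o(n)\Big\}.
\]
For $r\ge r_0$, use $C|r-1|/\sqrt K-c_1(r-1)^2\le C'/K$ and $l\ge cn/K-1$. The exponent
is then at most $n(C-c\log K)/K+o(n)$. For $r<r_0$, it is at most
$n(C/\sqrt K-c_1/8)+o(n)$. Choose $K$ so large that both bounds are below $-c_2n$ for
some $c_2>0$. The right side of \eqref{cross2} is then at most
$\Xi e^{-c_2n}\omega(\cS)\le n^Ce^{-c_2n}$. This contradicts \eqref{An}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
By \eqref{cross} and Proposition~\ref{gap}, outside an event of negligible probability
the pair $(X,G)$ is regular and $W_\zeta\in\cW_M$ for some $\zeta\in[\xi_0,\Xi]$. Since
$\sqrt n\,\ee=(W_\zeta-G)/\zeta$ and $\|G\|_\infty\le\log n$, part (i) follows with a
larger $M$.

For (ii), let $\cB$ be the event that $(X,G)$ is regular and $\|H\|>s+C'\log n/n$. If
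$\cB$ occurs and $\xi\ge\xi_0$, then $\langle W,\ee\rangle^2\ge cn$. Thus \eqref{cross}
and \eqref{dom1} give
\[
n^{-C}\,\PP(\cB)\le\PP(\cB,\ \xi\ge\xi_0,\ W\in\cS)\le Cn^{-cC'}\omega(\cS).
\]
Take $C'$ large, and recall that $\lambda_{(1)}=n\|H\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Fix $M$ from Proposition~\ref{gap}. A vector $w=(a,b)\in\cW_M$ has at most $RM^2$ large
coordinates. Let $n\beta(b)$ be the sum of squares of the small coordinates of $b$, and
define $\beta(a)$ likewise. For $|t|\le2M\log n$, Taylor's formula shows that the
function $\ell(t)=\sum_j\Lambda(tb_j/\sqrt n)$ satisfies
\begin{equation}\label{ell}
\ell(t)=\beta(b)t^2/2+O(1+|t|),\qquad \ell'(t)=\beta(b)t+O(1),\qquad
\beta(b)\le\tilde s-1/M .
\end{equation}
In particular, $|a_i|\le M(|V_b'(a_i)|+C)$ when $a_i$ is small. Let $\cW$ be the set of
$w\in\cW_M$ whose small coordinates satisfy $\sum w_i^4\le Cn$. For large $C$,
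Lemma~\ref{stat} shows that Proposition~\ref{gap} also holds with $\cW$ in place of
$\cW_M$.

For $\theta=(I,J,\nu_1,\nu_2)$, let $\cC_\theta$ be the set of $w\in\cW$ whose large
coordinates are exactly those in $I$ and $J$, and which satisfy
\[
|\nu_1-\tilde s+\beta(b)|\le n^{-1/2},\qquad |\nu_2-\tilde s+\beta(a)|\le n^{-1/2}.
\]
Every $w\in\cW$ belongs to $\cC_\theta$ with probability at least $n^{-C}$ over $\theta$.

\begin{proposition}\label{compare}
There are $c,C>0$ such that $\omega(\cT)\le n^Cq_\theta(\cT)^c$ for every $\theta$ and
every $\cT\subset\cS\cap\cC_\theta$.
\end{proposition}

\begin{proof}
Write $w=(h,\bar a,\bar b)$, where $h$ collects the coordinates in $I$ and $J$. Put
$q_\theta(\cT)=\epsilon^3$. We may assume that $0<\epsilon<1$.

The set of $h$ with $q_\theta(\cT\mid h)>\epsilon^2$ has Gaussian measure at most
$\epsilon$. It lies in a ball of radius $\sqrt{Rn}$ and bounded dimension, so its
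Lebesgue measure is at most $n^C\epsilon$. The covariance of $\Gamma_X$ is at least
$(2s+1)^{-1}$, so $h$ has a bounded density under $\Gamma_X$. By Lemma~\ref{cut}, the
corresponding part of $\cT$ has $\omega$-measure at most $n^C\epsilon$.

Let $q_1^\otimes$ and $q_2^\otimes$ be the laws of $\bar a$ and $\bar b$ given $h$. Split
the rest of $\cT$ into $\cT_1$ and $\cT_2$, where $\cT_1$ consists of the points whose
$\bar a$-section has $q_1^\otimes$-measure at most $\epsilon$. By Markov's inequality,
every $\bar b$-section of $\cT_2$ has $q_2^\otimes$-measure at most $\epsilon$. By
symmetry it is enough to treat $\cT_1$. By Lemma~\ref{conc}(c), we can cut $\cT_1$ into
$O(\sqrt n)$ pieces on each of which $\bar F$ varies by at most $1$. Let $\cT'$ be one of
them.

Fix $(h,\bar b)$ with a nonempty section $\mathcal U$ of $\cT'$. Let $\rho$ be the
probability density proportional to $e^{V_b}$ on $[-M\log n,M\log n]$. On $\mathcal U$,
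the function $\omega$ lies within constant factors of a multiple of $\rho^\otimes$. The
fourth-moment bound and the condition on $\nu_1$ show that $V_b$ differs from the
exponent of $q_1$ in \eqref{q12} by at most $C(1+|t|^3)/\sqrt n$. Since $q_1$ has
uniformly Gaussian tails, it follows that $\int\rho^2/q_1\le1+C/n$. By the
Cauchy--Schwarz inequality,
\[
\rho^\otimes(\mathcal U)\le C\,q_1^\otimes(\mathcal U)^{1/2}\le C\epsilon^{1/2}.
\]

Let $\chi(X,w)$ be the probability that $\bar a'\in\mathcal U$, where the $a_i'$ are
independent $N(y_i/\tilde s,1/\tilde s)$ and $y=Xb/\sqrt n$. For $X\notin\cE$ this is
$\Gamma_X(\cT'\mid h,\bar b)$, and it does not depend on $\bar a$. Therefore the set
$\cB=\{\chi\le\eta\}$ satisfies
\[
\Gamma_X\{w\in\cT':(X,w)\in\cB\}\le\eta .
\]
On the other hand, the rows of $X$ are independent under $Q_w$. So
$E^{Q_w}[\chi]=\Top^\otimes1_{\mathcal U}(\bar a)$, where $\Top$ is the operator of
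Lemma~\ref{hyper}. That lemma gives $\kappa<2$ with
\[
\int_{\mathcal U}\Top^\otimes1_{\mathcal U}\,d\rho^\otimes
\le2\rho^\otimes(\mathcal U)^{2/\kappa}\le C\epsilon^{c}\rho^\otimes(\mathcal U).
\]
Integrating over the sections and using Markov's inequality, we get
\[
\int_{\cT'}Q_w(\cB^c)\,\omega(dw)\le C\epsilon^c\eta^{-1}\omega(\cS).
\]
Lemma~\ref{cut} with $\eta=\epsilon^{c/2}$ now gives $\omega(\cT')\le n^C\epsilon^{c/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\PP_m$ be the law under which $X\sim P^*$ and, given $X$, the triples
$(\theta_k,\xi_k,w_k)$, $k\le m$, are independent copies of $(\theta,\xi,W)$. On $\cE$,
the law of the variables generated by the algorithm has density $P(\cE)Y_1$ with respect
to $\PP_m$. All the $Y_k$ are positive, and they are exchangeable under $\PP_m$. Hence,
for any bounded function $f$ of $X$ and the triples that is symmetric in the triples,
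\begin{equation}\label{bias}
E[Lf]=P(\cE)\,\mathbb E_m\Big[\frac{mY_1}{Y_1+\dots+Y_m}\,f\Big]=P(\cE)\,\mathbb E_m[f].
\end{equation}
Taking $f=1$ proves (i).

By \eqref{bias}, part (ii) asks that $\PP_m(L>n^CP(\cE))\le n^{-D}$. Let
$\mathcal H=\{W\in\cS\cap\cC_\theta\}$. By \eqref{cross}, Proposition~\ref{gap} for $\cW$,
and Markov's inequality, there is $C_2$ such that
\begin{equation}\label{hit}
\PP(\mathcal H\mid X)\ge 2n^{-C_2}
\end{equation}
outside an event of negligible $P^*$-probability. Let $Y$ be the ratio in Step 3 of the
algorithm, evaluated at $(\theta,\xi,W)$. By \eqref{dom1},
\[
P(\cE)\,Y\ge e^{\bar F(W)-F(X)}\,q_\theta(W)/\omega(W).
\]
By Lemmas~\ref{dom} and \ref{conc}(a), the event $\{W\in\cS,\ F(X)-\bar F(W)>\log n\}$
has negligible probability. For any $D'$ and $\theta$, the set
$\cT=\{w\in\cS\cap\cC_\theta:\omega(w)>n^{D'}q_\theta(w)\}$ satisfies
\[
q_\theta(\cT)\le n^{-D'}\omega(\cS)\le n^{C-D'}.
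\]
So Proposition~\ref{compare} and Lemma~\ref{dom} give
\[
\PP\big(\mathcal H,\ P(\cE)Y<n^{-D'-1}\big)\le n^{C-cD'} .
\]
Given $D$, take $D'$ large, and combine this with \eqref{hit} and Markov's inequality.
Outside an event of $P^*$-probability $n^{-D}/2$,
\[
\PP\big(P(\cE)Y\ge n^{-D'-1}\mid X\big)\ge n^{-C_2}.
\]
Put $C_0=C_2+1$, which does not depend on $D$. For such $X$ and for $m\ge n^{C_0}$, at
least $mn^{-C_2}/2$ of the $Y_k$ satisfy $P(\cE)Y_k\ge n^{-D'-1}$, except with
conditional probability $e^{-cn}$. In that case $L\le2n^{C_2+D'+1}P(\cE)$. This proves
(ii).

The first bound in (iii) is \eqref{L1}. For the second, \eqref{bias} shows that
$\sum_jL^{(j)}1\{X^{(j)}\in\cB\}/(NP(\cE))$ has expectation $P^*(\cB)$. This variable
differs by at most $|Z/P(\cE)-1|$ from the conditional probability that
$\widehat X\in\cB$ given the outputs.
\end{proof}

\appendix
\section{Auxiliary Lemmas}\label{aux}

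We use Talagrand's inequality in the following form \citep{T96}. Under any product
measure on $[-B,B]^{n\times p}$, a convex $1$-Lipschitz function differs from its mean by
more than $t$ with probability at most $Ce^{-ct^2}$. We also use the Marchenko--Pastur
law and the fact that $E\|X\|=(s_*+o(1))\sqrt n$ under $P$.

\begin{lemma}\label{conc}
{\rm(a)} Under $P$ and under every $Q_w$, each of $F$ and $\Tr A^{-1}$ differs from its
mean by more than $t$ with probability at most $Ce^{-ct^2}$.

{\rm(b)} $P(\cE)\ge e^{-Cn}$.

{\rm(c)} Fix $R$. Uniformly for $|w|^2\le Rn$, we have $\bar F(w)=E[F]+O(\sqrt n)$.
Moreover, there is $k_0$ such that $H$ has more than $k_0$ eigenvalues above $s'$ with
$Q_w$-probability at most $e^{-n}$.
\end{lemma}

\begin{proof}
(a) We follow \citet{GZ00}. Both variables have the form $\Tr f(H)$, where $f'$ is
bounded and of bounded variation. So $f$ is a difference of two convex Lipschitz
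functions. For each of these, the trace is convex and $O(1)$-Lipschitz in $X$.

(b) Choose $y>0$ with $\mu[y,B]>0$. The event $\cE$ occurs if all entries in the first
$k$ rows are at least $y$, where $k$ is a fixed integer with $ky^2>x$.

(c) We have $E[(dQ_w/dP)^2]\le\exp\sum\Lambda(2t_{ij})\le e^{Cn}$. Therefore
$Q_w(\cdot)\le e^{Cn}P(\cdot)^{1/2}$, and the first claim follows from (a). The sum of
the $k$ largest singular values of $X$ is convex and $\sqrt k$-Lipschitz. Its mean under
$P$ is at most $kE\|X\|$. Hence $H$ has $k$ eigenvalues above $s'$ with $P$-probability
at most $Ce^{-ckn}$. Take $k$ large.
\end{proof}

\begin{lemma}\label{regular}
For suitable $\delta$ and $C$, the conditions {\rm(R1)} and {\rm(R2)} fail with
negligible $\PP$-probability.
\end{lemma}

\begin{proof}
For (R1) we use a net argument in the manner of \citet{RV08}. By Lemma~\ref{conc}(b), we
may discard events of $P$-probability $e^{-Dn}$ for a large $D$. So assume that
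$s\sqrt n<\|X\|\le K\sqrt n$, where $K$ is a constant. Let $\eta$ be small, and suppose
that $u$ has norm at most $\eta$ outside the set $I$ of its $\lfloor\eta n\rfloor$
largest coordinates. Then $|u-u'|\le2\eta$ for some $u'$ with $|u'|\le1$ that is
supported on $I$, where $(I,u')$ belongs to a fixed family of size at most $4^n$.

The vector $z=X^\top u'/\sqrt n$ depends only on the rows in $I$. It satisfies $|z|\ge1$
and $\|z\|_\infty\le B\sqrt\eta$. Since $XX^\top u=\|X\|^2u$, the part of $Xz$ outside
$I$ has norm at most $3K^2\eta\sqrt n$. So at least $n/2$ rows outside $I$ satisfy
$|(Xz)_i|\le6K^2\eta$. Given the rows in $I$, these events are independent, and each has
probability at most $C\sqrt\eta$ by the Berry--Esseen theorem. The total probability is
at most $8^n(C\sqrt\eta)^{n/2}$, which is below $e^{-Dn}$ for small $\eta$.

In the remaining case, the coordinates outside $I$ have modulus at most $(\eta n)^{-1/2}$
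and squared sum at least $\eta^2$. Then at least $\eta^3n/2$ of them exceed
$\eta/\sqrt{2n}$ in modulus. The same argument applies to $v$, and (R1) follows.

The first three bounds in (R2) follow from $\|A^{-1}\|\le C$ and Gaussian concentration.
Given $X$, the variables $|G_a|^2$ and $|G_b|^2$ concentrate around the traces of the two
diagonal blocks of $A^{-1}$. These traces are $\frac12\{\Tr A^{-1}\mp(p-n)/s\}$. By
Lemma~\ref{conc}(a,b), outside an event of $P^*$-probability $e^{-n}$ they are
\[
n\,g(s_\infty)+o(n)\quad\text{and}\quad
n\Big\{g(s_\infty)+\frac{\gamma-1}{s_\infty}\Big\}+o(n),\qquad\text{where }
g(t)=\int\frac{t\,\varrho(dy)}{t^2-y}
\]
and $\varrho$ is the limiting spectral law of $XX^\top/n$. The function $g$ is strictly
decreasing on $[s_*,\infty)$, and $g(s_*)=1$. Since $1+(\gamma-1)/s_*=\sqrt\gamma$, the
last two bounds follow.
\end{proof}

\begin{lemma}\label{ends}
{\rm(a)} There is $\xi_0>0$ with the following property. If $w=g+z$, where
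$\|g\|_\infty\le\log n$, $|g_a|^2\le n$, $|g_b|^2\le\sqrt\gamma\,n$ and
$|z|\le\xi_0\sqrt n$, then $Q_w(\cE)<1/4$.

{\rm(b)} Given $\delta$, every sufficiently large $\Xi$ has the following property. If
$|w|^2\le4\Xi^2n$, and each block of $w$ has at least $\delta n/2$ coordinates with
modulus in $[\delta\Xi/2,2\Xi/\delta]$, then $Q_w(\cE)>3/4$.
\end{lemma}

\begin{proof}
(a) Let $\mathsf Z$ be an $n\times p$ standard Gaussian matrix. We use three known
results.
\begin{itemize}
\item For a matrix with independent entries in $[-B,B]$, the expected norm differs by
$O(n^{1/3}\log^{2/3}n)$ from that of the Gaussian matrix with the same means and
variances \citep{BvH24}.
\item For a deterministic matrix $(d_{ij})$, $E\|(d_{ij}\mathsf Z_{ij})\|$ is at most a
constant times the sum of $\max|d_{ij}|\sqrt{\log n}$ and the largest Euclidean norm of a
row or column of $(d_{ij})$ \citep{BavH16}.
\item For a rank-one matrix $\mathsf M$ with $\|\mathsf M\|\le\gamma^{1/4}\sqrt n$, we
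have $E\|\mathsf Z+\mathsf M\|=(s_*+o(1))\sqrt n$ \citep{BGN12}.
\end{itemize}
Under $Q_w$, the entries have means $\Lambda'(t_{ij})$ and variances
$\Lambda''(t_{ij})$. The matrix of means is within $C\xi_0\sqrt n+C\log^4n$ of
$\mathsf M=g_ag_b^\top/\sqrt n$ in Frobenius norm. Moreover,
$|\sqrt{\Lambda''(t)}-1|\le C\min(|t|,1)$. So replacing the variances by $1$ changes the
expected norm of the Gaussian matrix by at most $C\|w\|_\infty+C\sqrt{\log n}$. Hence
\[
E^{Q_w}\|X\|\le(s_*+C\xi_0+o(1))\sqrt n .
\]
Take $\xi_0$ small and apply Talagrand's inequality.

(b) Under $Q_w$, the variable $a^\top Xb/\sqrt n$ has variance $O(n)$ and mean
$\sum t_{ij}\Lambda'(t_{ij})$. All terms of this sum are nonnegative, and the specified
coordinates contribute at least $c\delta^6\Xi^4n$, with an absolute constant $c$. Outside
$\cE$, the variable is at most $s|w|^2/2\le2s\Xi^2n$. Take $\Xi$ large and apply
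Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{hyper}
Let $(a,b)\in\cW_M$, let $\Omega=[-M\log n,M\log n]$, and let $\rho$ be the probability
density proportional to $e^{V_b}$ on $\Omega$. Let $y=\sum_jb_jx_j/\sqrt n$, where the
$x_j$ are i.i.d.\ with law $\mu$, so that $\ell(t)=\log E[e^{ty}]$. Define a transition
operator $\Top$ on $\Omega$ as follows. From $t$, draw $y$ from its law tilted by
$e^{ty-\ell(t)}$, and then draw $t'\sim N(y/\tilde s,1/\tilde s)$. The transition is
killed if $t'\notin\Omega$.

There is $\kappa\in(1,2)$, independent of $n$ and $b$, such that for all $k\le d$ and all
$\mathcal U\subset\Omega^k$,
\[
\int_{\mathcal U}\Top^{\otimes k}1_{\mathcal U}\,d\rho^{\otimes k}
\le2\rho^{\otimes k}(\mathcal U)^{2/\kappa}.
\]
\end{lemma}

\begin{proof}
Write $\beta=\beta(b)$. Norms and inner products refer to $\rho$. By \eqref{ell},
$\rho(t)=\exp\{-(\tilde s-\beta)t^2/2+O(1+|t|)\}$. The kernel of $\Top$ with respect to
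$\rho$ is
\[
\mathsf k(t,t')=c_b\,e^{-\ell(t)-\ell(t')}\,E\big[e^{(t+t')y-y^2/(2\tilde s)}\big],
\qquad c\le c_b\le C.
\]
So $\Top$ is symmetric and positive semidefinite, and it is a contraction on $L^2$. The
tilted law of $y$ is sub-Gaussian about $\ell'(t)=\beta t+O(1)$, and
$\beta/\tilde s\le1-c$. Hence $0\le1-\Top1\le n^{-2}$.

{\it Integrability.} Use $-y^2/(2\tilde s)\le-\lambda y+\tilde s\lambda^2/2$ with
$\lambda=\beta(t+t')/(\tilde s+\beta)$. By \eqref{ell},
\[
\log\mathsf k(t,t')\le\frac{\beta\tilde s\,(t+t')^2}{2(\tilde s+\beta)}
-\frac\beta2(t^2+t'^2)+C(1+|t|+|t'|).
\]
It follows that
\[
\log\{\mathsf k(t,t')^2\rho(t)\rho(t')\}\le
-\frac{(\tilde s-\beta)^2}{2(\tilde s+\beta)}(t^2+t'^2)+C(1+|t|+|t'|).
\]
Therefore $\iint\mathsf k^{\mathsf p}\,d\rho\,d\rho\le C$ for some $\mathsf p>2$. By
H\"older's inequality, $\|\Top\|_{\mathsf p'\to\mathsf p}\le C$, where a prime denotes
the conjugate exponent.

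{\it Spectral gap.} Suppose that $\int h\,d\rho=0$, $\|h\|_2=1$ and
$\langle h,\Top h\rangle\ge1-\epsilon$. Then $\|h-\Top h\|_2^2\le2\epsilon$ and
$\|\Top h\|_{\mathsf p}\le C$. If $\epsilon$ is small, there is consequently a fixed
bounded interval $\Omega_0$ with $\rho(\Omega_0)\ge1/2$ and
$\|h1_{\Omega_0^c}\|_2\le1/4$. By Jensen's inequality, $\mathsf k\ge c$ on $\Omega_0^2$.
Thus
\[
\epsilon\ge\frac12\iint\{h(t)-h(t')\}^2\,\mathsf k\,d\rho\,d\rho
\ge c\Big\{\rho(\Omega_0)\int_{\Omega_0}h^2d\rho-\Big(\int_{\Omega_0}h\,d\rho\Big)^2\Big\}
\ge c\Big(\frac{15}{32}-\frac1{16}\Big).
\]
Let $\Pi$ be the projection onto functions of mean zero. We have shown that
$\|\Pi\Top\Pi\|_{2\to2}\le1-c$.

{\it Conclusion.} We also have $\|\Pi\Top\Pi\|_{\mathsf p'\to\mathsf p}\le C$. By
Riesz--Thorin interpolation, $\|\Pi\Top\Pi\|_{\kappa\to\kappa'}\le\kappa-1$ for some
$\kappa<2$ close to $2$. Write $f=\bar f+h$, where $\bar f=\int f\,d\rho$. The inequality
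of \citet{RX16} states that $\bar f^2+(\kappa-1)\|h\|_\kappa^2\le\|f\|_\kappa^2$ for
$1<\kappa\le2$. Hence
\[
\langle f,\Top f\rangle\le\bar f^2+2n^{-2}|\bar f|\,\|h\|_\kappa+(\kappa-1)\|h\|_\kappa^2
\le(1+Cn^{-2})\|f\|_\kappa^2 .
\]
Since $\Top$ is positive semidefinite, $\|\Top\|_{\kappa\to\kappa'}\le1+Cn^{-2}$. By
Minkowski's inequality this bound tensorizes, and so
$\|\Top^{\otimes k}\|_{\kappa\to\kappa'}\le2$. Apply it to $1_{\mathcal U}$.
\end{proof}

\end{document}
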